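# The Number of Trials Determines the Cost of Planning in Infinite-Horizon General-Utility Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A general-utility Markov decision process (GUMDP) scores a policy by a function of its state-action frequencies. When these are measured on $K$ independent trajectories, the score is known to depend on $K$. We determine how hard it is to optimize. Our main result covers arbitrary multichain average GUMDPs with $n$ state-action pairs and a convex 1-Lipschitz objective. We compute an $\varepsilon$-optimal history-dependent policy in time $\exp(O(K\log^2(2+n/K)/\varepsilon^2))$, up to polynomial factors. For $K\ge2$ and $(K/n)^c\le\varepsilon\le c$, with $c$ an absolute constant, this exponent is optimal in all three parameters. The lower bound is unconditional for black-box objectives, and holds under Gap-ETH for explicit ones. Planning takes polynomial time when $K=1$, when $K\ge4n/\varepsilon^2$, and for every $K$ when the objective is the negative entropy, a KL divergence or a convex quadratic. For discounted GUMDPs, high-precision planning is PSPACE-complete with one trial and NEXP-complete with any fixed $K\ge2$.

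## 1 Introduction

A Markov decision process (MDP) scores behavior by a linear function of how often each state-action pair is used. Tasks such as exploration and imitation call for nonlinear functions of these frequencies, which GUMDPs allow. When the function is convex and is applied to the *expected* frequencies, planning is a convex program (Hazan et al., 2019; Zahavy et al., 2021).

Expected frequencies are only observed in the limit of infinitely many trajectories. Mutti et al. (2023) therefore studied the *finite trials* objective, which applies the function to the frequencies of $K$ sampled trajectories. Santos et al. (2025a) showed that the two objectives still differ at infinite horizon, both under discounting and in multichain average problems. They analyze a fixed policy and leave policy optimization open. Their later work shows that the discounted problem with $K=1$ is NP-hard (Santos et al., 2025b). To our knowledge, the literature does not determine the infinite-horizon complexity for $K\ge2$, or for any finite $K$ in the average setting.

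We show that the cost of $\varepsilon$-optimal planning in average GUMDPs with $K\ge2$ trials is

$$\exp\Big(\Theta\Big(\frac{K\log^2(n/K)}{\varepsilon^2}\Big)\Big)$$

throughout the range $(K/n)^c\le\varepsilon\le c$ (Theorems 4.2 and 4.3). At a small fixed accuracy, the cost is polynomial for one trial and $n^{\Theta(\log n)}$ for two. It grows to $2^{\Theta(n)}$ when $K$ is a small multiple of $n$, and becomes polynomial again when $K$ is a large multiple of $n$. The step from one trial to two is also decisive under discounting, where it takes high-precision planning from PSPACE to NEXP (Theorem 4.1).

## 2 Background

A GUMDP is a tuple $(\mathcal S,\mathcal A,p,p_0,f)$. The state and action sets are finite, the transitions $p$ and initial law $p_0$ are rational, and $f:\Delta(\mathcal S\times\mathcal A)\to\mathbb R$ is to be minimized. Let $n=|\mathcal S||\mathcal A|$. Unless stated otherwise, $f$ is convex and 1-Lipschitz in $\|\cdot\|_1$. Policies may be randomized and history-dependent.

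### 2.1 Finite and infinite trials objectives

The empirical occupancy of a trajectory $T$ is

$$\hat d_T=(1-\gamma)\sum_{t\ge0}\gamma^te_{S_t,A_t}\qquad\text{or}\qquad \hat d_T=\lim_{H\to\infty}\frac1H\sum_{t<H}e_{S_t,A_t},$$

in the discounted and average settings respectively. Here $e_{s,a}$ is a unit vector. In the average setting we admit all policies for which the limit exists almost surely. With $d_\pi=\mathbb E_\pi\hat d_T$, define

$$f_K(\pi)=\mathbb E\,f\Big(\frac1K\sum_{k=1}^K\hat d_{T_k}\Big),\qquad f_\infty(\pi)=f(d_\pi),\qquad f_K^*=\inf_\pi f_K(\pi).$$

As in Santos et al. (2025a), the trials $T_k$ are independent runs of the same policy.

Algorithms may evaluate $f$ at rational points to any requested precision. We call $f$ *explicit* if $f(d)$ is the value of a given linear program whose right-hand side is affine in $d$. The problem $\mathrm{Gap}_K$ takes a GUMDP with explicit $f$ and binary-encoded rationals $\theta$ and $\varepsilon>0$. It asks to distinguish $f_K^*\le\theta$ from $f_K^*\ge\theta+\varepsilon$.

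### 2.2 Standard facts

**(F1) End components** (de Alfaro, 1997). An end component is a nonempty set of state-action pairs whose transitions stay within its states and connect them strongly. The maximal end components (MECs) have disjoint state sets and are computable in polynomial time. Under any policy, the pairs visited infinitely often almost surely form an end component. We write $L$ for the number of MECs.

**(F2) Average occupancies** (Hordijk and Kallenberg, 1984). Write $d(s)=\sum_ad(s,a)$. Let $\mathcal D$ be the polytope of all $d\ge0$ for which some $y\ge0$ satisfies, for every $s'$,

$$d(s')=\sum_{s,a}p(s'|s,a)\,d(s,a),\qquad d(s')+y(s')=p_0(s')+\sum_{s,a}p(s'|s,a)\,y(s,a).\tag{1}$$

Every expected average occupancy $d_\pi$ lies in $\mathcal D$.

**(F3) Convex minimization** (Grötschel et al., 1988). Consider a polytope given as a projection of a rational linear system. Let a convex function on it have values of polynomial bit magnitude and be evaluable to any precision in polynomial time. Then a rational $\varepsilon$-minimizer can be found in time polynomial in the description length and $\log(1/\varepsilon)$.

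**(F4) Gap satisfiability.** For some $\delta_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta_0m$ clauses (Arora et al., 1998). *Gap-ETH* is the hypothesis that, for some $\delta_0,c_0>0$, this cannot be done in time $O(2^{c_0m})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017). We assume it only in Theorem 4.4(ii).

## 3 From Policies to Occupancies in Average GUMDPs

We first reduce the average problem to finite dimension. Every $d\in\mathcal D$ is supported on the MECs (Appendix A). For a MEC $C$, let $d(C)$ be its mass and let $d^C$ be $d$ conditioned on $C$. Define

$$F_K(d)=\mathbb E\,f\Big(\frac1K\sum_{k=1}^Kd^{C_k}\Big),\qquad C_1,\dots,C_K\text{ i.i.d. with }\mathbb P(C_k=C)=d(C).$$

**Theorem 3.1.** *In every average GUMDP with convex continuous $f$, we have $f_K^*=\min_{d\in\mathcal D}F_K(d)$. Given rational $d\in\mathcal D$ and $\eta\in(0,1)$, one can construct in polynomial time a policy with one bit of memory that ends in each MEC $C$ with probability $d(C)$, and then has $\|\hat d_T-d^C\|_1\le2\eta$ almost surely.*

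*Proof sketch.* Each trajectory settles in one MEC. Jensen's inequality, conditionally on these MECs, gives $f_K(\pi)\ge F_K(d_\pi)$. Conversely, a policy can follow the flow $y$ to a MEC and then run an irreducible chain inside it. The full proof is in Appendix A. ∎

The finite and infinite trials problems thus share a feasible set and differ only in their objective. The function $F_K$ need not be convex, but it is tractable in several important cases.

**Corollary 3.2.** *In the average setting, an $\varepsilon$-optimal policy can be computed in time polynomial in the input length, $K$ and $\log(1/\varepsilon)$ in each of these cases:*

1. *$K=1$.*
2. *$f$ is a convex quadratic.*
3. *$f(d)=\sum_zd(z)\log(d(z)/q(z))$ for a positive rational vector $q$. This covers negative entropy and KL divergence.*
4. *$K\ge4(L-1)/\varepsilon^2$.*

*Cases 2 and 3 need no Lipschitz assumption.*

*Proof.* The function $F_1(d)=\sum_Cd(C)f(d^C)$ is a sum of perspectives of $f$, so it is convex. For quadratic $f$, we have $F_K=(1-\frac1K)f+\frac1KF_1$.

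In case 3, the $d^C$ have disjoint supports, so $f(\sum_C\lambda_Cd^C)=\sum_C\lambda_Cf(d^C)+\sum_C\lambda_C\log\lambda_C$. Hence $F_K(d)=F_1(d)+\sum_CB_K(d(C))$, where $B_K$ is the degree-$K$ Bernstein polynomial of $t\log t$. Bernstein polynomials of convex functions are convex.

Cases 1–3 now follow from (F3) and Theorem 3.1. These objectives are Hölder continuous, so $\eta$ needs only polynomially many bits.

In case 4 it suffices to minimize $f$ over $\mathcal D$, because

$$0\le F_K(d)-f(d)\le\sum_C\sqrt{d(C)(1-d(C))/K}\le\sqrt{(L-1)/K}.\qquad∎$$

The corollary covers all three running objectives of Santos et al. (2025a), for every number of trials.

## 4 Policy Optimization in the Finite Trials Regime

We now consider general convex objectives, first under discounting and then in the average setting. Full proofs are in Appendix B.

### 4.1 The infinite-horizon discounted setting

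With infinitely many trials, the discounted problem is a convex program of polynomial size. With finitely many, its complexity is as follows.

**Theorem 4.1.** *Fix a rational $\gamma\in(0,1)$. Then $\mathrm{Gap}_1$ is PSPACE-complete, and $\mathrm{Gap}_K$ is NEXP-complete for every fixed $K\ge2$. Hardness holds when $f$ is the maximum of a given list of affine functions.*

*Proof sketch.* Independent trials cannot communicate, so two of them can act as separated provers. A convex objective can cross-check their answers if it has the form $\max\{2KV,U\}$. Here $V$ depends only on the environment's coins and vanishes exactly when the two questions match. The term $U$ detects inconsistent answers. ∎

Since $\mathrm P\ne\mathrm{NEXP}$, no polynomial-time algorithm solves the two-trial problem.

### 4.2 The infinite-horizon average setting

The next two theorems form our main result.

**Theorem 4.2.** *For every average GUMDP, every $K$ and every $\varepsilon\in(0,1)$, an $\varepsilon$-optimal policy and an $\varepsilon$-approximation of $f_K^*$ can be computed deterministically in time*

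$$\exp\big(O(K\log^2(2+n/K)/\varepsilon^2)\big)\cdot\mathrm{poly}(\text{input length}).$$

*The policy uses one bit of memory.*

*Proof sketch.* Represent a trial by one state-action pair drawn from its occupancy. Relax $r$ independent trials to $r$ exchangeable ones, which makes the problem convex. If $r$ is of order $K\log(2+n/K)/\varepsilon^2$, then conditioning on some trials leaves any remaining trial nearly independent of $K-1$ others. This one information bound controls both the MEC that the trial reaches and its occupancy there. One of the resulting conditional laws is a near-minimizer of $F_K$. ∎

The running time involves no mixing time or diameter, and no assumption on the chain structure. Its exponent cannot be improved beyond a constant factor.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$ and $(K/n)^c\le\varepsilon\le c$. Then there is an MDP with at most $n$ state-action pairs on which any randomized algorithm that estimates $f_K^*$ within $\varepsilon$, with probability at least $2/3$ for every convex 1-Lipschitz $f$, needs in the worst case at least*

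$$\exp\big(cK\log^2(n/K)/\varepsilon^2\big)$$

*evaluations of $f$.*

*Proof sketch.* Let $b\asymp\log(n/K)$ and $\tau\asymp1/\varepsilon$. About half of the trials enter one large MEC, whose occupancy encodes a fractional assignment to $Kb^2\tau^2$ ternary variables. The objective confines this assignment to a polytope $P$. Each other trial must name the values of a random block of $b$ variables, and gains from agreeing with the encoded assignment. The optimal value therefore reveals whether $P$ contains an integral point. We choose $P$ so that a planted integral point is invisible to almost every evaluation. ∎

The same construction applies when the objective is fully known.

**Theorem 4.4.** *Consider average GUMDPs with explicit objectives.*

*(i) $\mathrm{Gap}_K$ is NP-complete for every fixed $K\ge2$.*

*(ii) Under Gap-ETH, there is $c>0$ such that the following holds. Let $K(n)\ge2$ and $1/\varepsilon(n)$ be nondecreasing, polynomial-time computable integer sequences that at most double from $n$ to $n+1$. Suppose $(K/n)^c\le\varepsilon\le c$ for large $n$. Then no algorithm estimates $f_K^*$ within $\varepsilon$ on all instances with at most $n$ pairs in time $\exp(cK\log^2(n/K)/\varepsilon^2)\cdot\mathrm{poly}(\text{input length})$.*

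## 5 Related Work

The closest works are those on finite trials. Mutti et al. (2023) study finite horizons. They show that history dependence can be necessary and bound the loss from optimizing the infinite trials objective. Santos et al. (2025a) bound the infinite-horizon mismatch for a fixed policy. Santos et al. (2025b) prove NP-hardness for one discounted trial and give a tree-search method. Poiani et al. (2026) give a fully polynomial scheme for the best return among several rollouts. Their policies remember earlier rollouts, which permits dynamic programming.

Theorem 3.1 combines known ingredients. The decomposition of sample-path criteria goes back to Ross and Varadarajan (1991), and the two-phase policy follows Brázdil et al. (2014). The reductions in Theorem 4.1 follow games against nature (Papadimitriou, 1985) and the two-prover argument for decentralized control (Bernstein et al., 2002). What we add is a cross-check performed by a convex function of the pooled occupancy.

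The rounding in Theorem 4.2 builds on correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012), the de Finetti argument of Brandão and Harrow (2013), and the coupling of Marton (1986). In our problem, each trial also carries a continuous vector of dimension up to $n$. The relaxation handles these vectors without discretizing them.

Two independent trials resemble a free game. For free games of size $N$, Aaronson et al. (2014) give an $N^{O(\log N/\varepsilon^2)}$ algorithm and, under ETH, an $N^{\tilde\Omega(\log N/\varepsilon)}$ lower bound. Our lower bound obtains $\varepsilon^{-2}$ from the continuous freedom inside a MEC, and makes no claim about free games. Its encoding uses the fourth moment method (Berger, 1997) and resembles random access codes with shared randomness (Ambainis et al., 2008). Hiding a point from an oracle is a standard device in the model of Nemirovski and Yudin (1983).

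## 6 Conclusion

The table summarizes the results. The last column is the classical convex case.

| Setting | $K=1$ | $2\le K<\infty$ | $K=\infty$ |
|---|---|---|---|
| Discounted, $\mathrm{Gap}_K$ | PSPACE-complete | NEXP-complete (Thm. 4.1) | P |
| Average, $\mathrm{Gap}_K$ | P | NP-complete (Thm. 4.4) | P |
| Average, $(K/n)^c\le\varepsilon\le c$ | polynomial | $\exp\Theta(K\log^2(n/K)/\varepsilon^2)$ (Thms. 4.2, 4.3) | polynomial |
| Average; entropy, KL or quadratic | polynomial | polynomial (Cor. 3.2) | polynomial |

We have not located the exact point between $K=\varepsilon^{1/c}n$ and $K=4n/\varepsilon^2$ at which average planning becomes polynomial. It would also be useful to characterize the objectives for which $F_K$ is always convex.

## References

- Aaronson, Impagliazzo, Moshkovitz (2014). AM with multiple Merlins. *CCC*.
- Ambainis, Leung, Mančinska, Ozols (2008). Quantum random access codes with shared randomness. arXiv:0810.2937.
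- Arora, Lund, Motwani, Sudan, Szegedy (1998). Proof verification and the hardness of approximation problems. *JACM*.
- Barak, Raghavendra, Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Berger (1997). The fourth moment method. *SIAM J. Comput.*
- Bernstein, Givan, Immerman, Zilberstein (2002). The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*
- Brandão, Harrow (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.
- Brázdil, Brožek, Chatterjee, Forejt, Kučera (2014). Markov decision processes with multiple long-run average objectives. *LMCS*.
- de Alfaro (1997). *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford.
- Dinur (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*.
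- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Hordijk, Kallenberg (1984). Constrained undiscounted stochastic dynamic programming. *Math. Oper. Res.*
- Manurangsi, Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
- Mutti, De Santi, De Bartolomeis, Restelli (2023). Convex reinforcement learning in finite trials. *JMLR*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Papadimitriou (1985). Games against nature. *JCSS*.
- Peterson, Reif, Azhar (2001). Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.*
- Poiani, Bernasconi, Celli (2026). Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
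- Ross, Varadarajan (1991). Multichain Markov decision processes with a sample path constraint: a decomposition approach. *Math. Oper. Res.*
- Santos, Sardinha, Melo (2025a). The number of trials matters in infinite-horizon general-utility Markov decision processes. *ICML*. arXiv:2409.15128.
- Santos, Sardinha, Melo (2025b). Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782.
- Zahavy, O'Donoghue, Desjardins, Singh (2021). Reward is enough for convex MDPs. *NeurIPS*.

## Appendix A: Proof of Theorem 3.1

**Support.** Let $d\in\mathcal D$. Summing the second equation of (1) shows that $d$ has mass one. By the first equation, $d$ is stationary for the policy $d(s,a)/d(s)$. Its support is therefore a union of recurrent classes, each of which is an end component. So $d$ is supported on the MECs, and each $d^C$ satisfies the first equation of (1).

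The function $F_K$ is continuous, because terms involving $d^C$ have vanishing weight as $d(C)\to0$. It therefore attains its minimum on $\mathcal D$.

**Lower bound.** By (F1), $\hat d_T$ is almost surely supported on a single MEC $C(T)$. Hence $\mathbb P(C(T)=C)=d_\pi(C)$ and $\mathbb E[\hat d_T\mid C(T)=C]=d_\pi^C$. Condition on $C(T_1),\dots,C(T_K)$. Independence and Jensen's inequality give $f_K(\pi)\ge F_K(d_\pi)$, and $d_\pi\in\mathcal D$ by (F2).

**Construction.** Take $y$ satisfying (1) and put $u(s)=d(s)+y(s)$. In phase one, at state $s$, the policy switches to phase two with probability $d(s)/u(s)$. It stays in phase one and plays $a$ with probability $y(s,a)/u(s)$.

Let $R$ be the substochastic matrix of phase one, with zero rows where $u(s)=0$. Equation (1) says $u=p_0+uR$. The expected visit counts $u'=\sum_tp_0R^t$ therefore satisfy $u'\le u$. Thus states with $u(s)=0$ are not visited in phase one, and the switch occurs almost surely. It occurs at $s$ with probability $u'(s)d(s)/u(s)\le d(s)$. Both sides sum to one over $s$, so equality holds. The switch therefore occurs in $C$ with probability $d(C)$.

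Let $v_C$ be the stationary state-action law of the policy that plays the actions of $C$ uniformly. Put $x=(1-\eta)d^C+\eta v_C$. After a switch in $C$, play $x(s,a)/x(s)$ forever. Since $x$ is positive on $C$ and satisfies the first equation of (1), this chain is irreducible with stationary law $x$. The ergodic theorem gives $\hat d_T=x$ almost surely, and $\|x-d^C\|_1\le2\eta$.

By uniform continuity, the value of this policy tends to $F_K(d)$ as $\eta\to0$. For 1-Lipschitz $f$, it is at most $F_K(d)+2\eta$. ∎

## Appendix B: Policy Optimization in the Finite Trials Regime

### B.1 Proof of Theorem 4.1

**Membership.** Truncating at time $H$ and renormalizing moves an occupancy by at most $2\gamma^H$. So some $H=O(\log(1/\varepsilon))$ changes all values by at most $\varepsilon/10$.

For $K=1$, depth-first backward induction on the history tree uses polynomial space. For fixed $K\ge2$, guess a policy on this tree with probabilities that are multiples of $1/\lceil20KH|\mathcal A|/\varepsilon\rceil$. Such rounding moves the joint law of the trials by at most $\varepsilon/20$ in total variation, and so moves the value by at most $\varepsilon/10$. Evaluating the guess by enumerating all $K$-tuples of histories takes exponential time.

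**Counting visits.** In both reductions, each non-absorbing state $s$ can be visited only at one time $t$. The number of trials visiting $s$ is then $Kd(s)/((1-\gamma)\gamma^t)$, where $d$ is the pooled occupancy. We may therefore define $f$ in terms of these counts. A final rescaling of $f,\theta,\varepsilon$ makes $f$ 1-Lipschitz and costs polynomially many bits.

**One trial.** Take a quantified CNF formula with $m$ variables. The MDP sets the variables in order, with a separate state for each variable and value. The agent chooses the existential variables, and fair coins choose the universal ones.

Let $n_\kappa$ count the true literals of clause $\kappa$, and put $f=\max\{0,\max_\kappa(1-n_\kappa)\}$. If the formula is true, then $f_1^*=0$. Otherwise every deterministic policy fails on some coin sequence. Every policy is a mixture of deterministic ones, so $f_1^*\ge2^{-m}$.

**At least two trials.** The following problem is NEXP-complete (Peterson et al., 2001). Given a CNF formula $\varphi(x_1,\dots,x_m,y_1,\dots,y_\ell)$ and sets $I_j\subseteq[m]$, decide whether there are functions $y_j(x_{I_j})$ that satisfy $\varphi$ for all $x$.

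The MDP first draws a role uniformly from $\{A,B,\text{idle}\}$. In roles $A$ and $B$, it draws the bits of $x$ one at a time, and the agent then chooses the bits of $y$. In role $A$, it finally draws a uniform index $j\in[\ell]$. The state records the role, the step and the last value. All runs end in an absorbing state.

The following quantities are linear in the visit counts:

- $N_A$ and $N_B$, the numbers of trials in each role;
- $x_i^A,x_i^B,y_j^A,y_j^B$, the numbers of trials in that role whose indicated bit is one;
- $t_j$, the number of $A$-trials that draw $j$;
- $n_\kappa$, the total number of true literals of clause $\kappa$ over the $A$-trials.

Put $f=\max\{2KV,U\}$, where

$$V=\max\Big\{|N_A-1|,\ |N_B-1|,\ \max_{j,\ i\in I_j}\big(|x_i^A-x_i^B|+t_j-1\big)\Big\},$$

$$U=\max\Big\{\max_j\big(|y_j^A-y_j^B|+t_j-1\big),\ \max_\kappa(1-n_\kappa)\Big\}.$$

This is a maximum of polynomially many affine functions. On every outcome, $V$ is a nonnegative integer and $U<2K$. Hence $f=2KV+\mathbf 1\{V=0\}\max\{U,0\}$.

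We have $V=0$ exactly when there is one $A$-trial and one $B$-trial, and their $x$'s agree on $I_j$ for the drawn $j$. In that case $\max\{U,0\}$ is one if their answers $y_j$ differ or the $A$-trial falsifies $\varphi$. It is zero otherwise.

The number $\theta=2K\,\mathbb EV$ does not depend on the policy. To compute it in polynomial time, enumerate the $(\ell+2)^K$ choices of roles and indices. For each choice, $V$ is the maximum of a constant and at most $m$ independent bounded integer variables.

If the required functions exist, playing them gives value $\theta$. Suppose they do not, and fix any policy. Let $Y^A(x)$ and $Y^B(x)$ be its most likely answers in each role. Each has conditional probability at least $2^{-\ell}$.

Suppose these answers passed the test for all $(x,x',j)$ with $x_{I_j}=x'_{I_j}$. Then $Y^A(x)$ would always satisfy $\varphi$, and $Y_j^A(x)=Y_j^B(x')$ would depend only on $x_{I_j}$. This is a contradiction, so some triple fails. Therefore

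$$f_K(\pi)\ge\theta+3^{-K}\ell^{-1}2^{-2m-2\ell}.\qquad∎$$

### B.2 Proof of Theorem 4.2

Let $\mathcal Z$ be the set of pairs lying in MECs, so $|\mathcal Z|\le n$. Put

$$\Lambda=\log\big(e(1+n/K)\big),\qquad t=\lceil32\Lambda/\varepsilon^2\rceil,\qquad r=(t+2)K.$$

The number of multisets of size at most $r$ from $\mathcal Z$ is at most

$$M=\binom{n+r}{r}\le e^{r\Lambda}=\exp\big(O(K\Lambda^2/\varepsilon^2)\big).$$

**The relaxation.** Call a law $\mu$ of $(Z_1,\dots,Z_r)\in\mathcal Z^r$ *feasible* if it is exchangeable and $\mathrm{Law}(Z_1\mid Z_2,\dots,Z_r)\in\mathcal D$ almost surely. Let $C_k$ be the MEC containing $Z_k$. Define

$$\Phi(\mu)=\mathbb E\,f\Big(\mathbb E\Big[\frac1K\sum_{k\le K}e_{Z_k}\ \Big|\ C_1,\dots,C_K,\ Z_{K+1},\dots,Z_r\Big]\Big).$$

An exchangeable law is specified by one variable per multiset. Feasibility says that each vector $\mu(\cdot,z_2,\dots,z_r)$ lies in the cone over $\mathcal D$. Homogenizing (1) expresses this by linear constraints, with one system per multiset $\{z_2,\dots,z_r\}$.

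The function $\Phi$ is a sum of perspectives of $f$ composed with linear maps of $\mu$, so it is convex. By symmetry, the inner expectation depends only on the multisets $\{C_1,\dots,C_K\}$ and $\{Z_{K+1},\dots,Z_r\}$. Thus $\Phi$ can be evaluated with at most $M^2$ calls to $f$. By (F3), it can be minimized in time polynomial in $M$, the input length and $\log(1/\varepsilon)$.

For $d\in\mathcal D$, the product law $d^{\otimes r}$ is feasible and $\Phi(d^{\otimes r})=F_K(d)$. Hence $\min\Phi\le f_K^*$.

**Lemma B.1.** *For every feasible $\mu$ there is $j\le r-K$ with the following property. Put $W=(Z_{K+1},\dots,Z_{K+j})$ and $d_W=\mathrm{Law}(Z_1\mid W)$. Then $d_W\in\mathcal D$ almost surely, and*

$$\mathbb E\,F_K(d_W)\le\Phi(\mu)+\sqrt{8\Lambda/t}.$$

*Proof.* The law $d_W$ is an average of points of $\mathcal D$, so it lies in $\mathcal D$. By exchangeability it equals $\mathrm{Law}(Z_k\mid W)$ for each $k\le K$.

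*Step 1: choosing $j$.* Let $h_i$ be the conditional entropy of $Z_{i+1}$ given $Z_1,\dots,Z_i$. Exchangeability makes $h_i$ nonincreasing. The chain rule gives

$$I(Z_1,\dots,Z_K;\,Z_{K+1},\dots,Z_r)=\sum_{i=0}^{K-1}(h_i-h_{r-K+i})\ge K(h_K-h_{r-K}).$$

Given the multiset $\{Z_1,\dots,Z_K\}$, the order of its elements is uniform and independent of the other variables. The left side is therefore at most $\log\binom{n+K}{K}\le K\Lambda$. So $h_K-h_{(t+1)K}\le\Lambda$.

By telescoping, some $j\in\{K,2K,\dots,tK\}$ has $h_j-h_{j+K}\le\kappa$, where $\kappa=\Lambda/t$. Let the subscript $-k$ denote the indices in $[K]\setminus\{k\}$. For every $k\le K$,

$$I(Z_k;Z_{-k}\mid W)=h_j-h_{j+K-1}\le\kappa.\tag{2}$$

*Step 2: occupancies within MECs.* Put $Y_k=\mathrm{Law}(Z_k\mid C_1,\dots,C_K,W)$. Jensen's inequality gives $\mathbb Ef(\frac1K\sum_kY_k)\le\Phi(\mu)$.

We have $\mathrm{Law}(Z_k\mid C_k,W)=d_W^{C_k}$. Since $C_k$ is a function of $Z_k$, (2) yields

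$$\mathbb E\,\mathrm{KL}\big(Y_k\,\big\|\,d_W^{C_k}\big)=I(Z_k;C_{-k}\mid C_k,W)\le I(Z_k;C_{-k}\mid W)\le\kappa.$$

By Pinsker's inequality, $\mathbb E\|Y_k-d_W^{C_k}\|_1\le\sqrt{2\kappa}$. Hence

$$\mathbb E\,f\Big(\frac1K\sum_kd_W^{C_k}\Big)\le\Phi(\mu)+\sqrt{2\kappa}.\tag{3}$$

*Step 3: making the MECs independent.* Given $W$, generate pairs $(C_k,C'_k)$ in order. At step $k$, use a maximal coupling of $\mathrm{Law}(C_k\mid C_1,\dots,C_{k-1},W)$ and $\mathrm{Law}(C_k\mid W)$. The $C_k$ keep their joint law. The $C'_k$ are conditionally i.i.d., each equal to $C$ with probability $d_W(C)$.

By (2) and Pinsker's inequality, $\mathbb P(C_k\ne C'_k)\le\sqrt{\kappa/2}$. Each disagreement moves the argument of $f$ by at most $2/K$. Replacing every $C_k$ by $C'_k$ in (3) therefore adds at most $\sqrt{2\kappa}$, and turns the left side into $\mathbb EF_K(d_W)$. ∎

**The algorithm.** Minimize $\Phi$ to within $\varepsilon/8$. List the laws $d_w$ for all $j\le r-K$ and all values $w$ of positive probability. Each depends only on the multiset of $w$, so there are at most $M$ of them. Evaluate each $F_K(d_w)$ to within $\varepsilon/16$, by summing over multisets of $K$ MECs, and keep the best $d$.

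Since $\sqrt{8\Lambda/t}\le\varepsilon/2$, we have $f_K^*\le F_K(d)\le f_K^*+3\varepsilon/4$. Return the computed value and the policy of Theorem 3.1 with $\eta=\varepsilon/8$. ∎

### B.3 The hard instances

Fix integers $K\ge2$ and $b,\tau\ge1$. Take $Q=Kb\tau^2$ *blocks*, arranged in $K$ *groups*. Each group has $b$ *rows*, and each row has $\tau^2$ blocks. A block takes a label in $[3]^b$, so a labeling of all blocks consists of

$$m=Qb=Kb^2\tau^2$$

ternary symbols. An *outcome* is a pair $u=(i,a)$ of a block and a label.

Let $\mathcal P=\Delta([3]^b)^Q$, viewed as a set of vectors indexed by outcomes. Its vertices are the labelings. For $q\in\mathcal P$, put

$$\mathrm{val}(q)=\frac1Q\sum_i\max_aq(i,a).$$

**Lemma B.2.** *There are an MDP with at most $K\tau^82^{13b}$ state-action pairs and a rational $\theta$, both depending only on $(K,b,\tau)$, with the following property. For every nonempty polytope $P\subseteq\mathcal P$, the objective $f_P$ in (4) below is convex and 1-Lipschitz, and its optimal value satisfies:*

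*(a) if $P$ contains a vertex of $\mathcal P$, then $3f_K^*\le\theta+1/(8b\tau^2)$;*

*(b) if $\mathrm{val}\le1-\delta$ on $P$, then $3f_K^*\ge\theta+\delta/(20\tau)$.*

*In particular, when $b\tau\ge5/\delta$, the bounds on $f_K^*$ in the two cases differ by at least $\delta/(120\tau)$.*

*Proof.* **Sign vectors.** A row has $J=\tau^23^b$ outcomes. Let $g(\omega)\in\{\pm1\}^J$ have uniform, 4-wise independent coordinates when $\omega$ is uniform on a set $\Omega$. Polynomials of degree at most three over a binary field give such a family with $|\Omega|\le(2J)^4$.

For $X=\langle g,z\rangle$, we have $\mathbb EX^2=\|z\|_2^2$ and $\mathbb EX^4\le3\|z\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|z\|_2/\sqrt3$. The compact convex set

$$\mathcal Y=\big\{\mathbb E_\omega[\sigma(\omega)g(\omega)]\ :\ \sigma:\Omega\to[-1,1]\big\}$$

has support function $z\mapsto\mathbb E|\langle g,z\rangle|$. It therefore contains the Euclidean ball of radius $1/2$.

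**The MDP.** The actions are the $3^b$ labels.

- With probability $1/2$, the run starts at a uniformly random block $i$. Action $a$ leads to the absorbing state $(i,a)$.
- With probability $1/2$, it starts on a directed cycle with states $(k,\omega,s)\in[K]\times\Omega\times\{\pm1\}^b$. One action stays in place and all others advance.

The number of pairs is at most $3^b\big(2Q3^b+K2^b(2J)^4\big)\le K\tau^82^{13b}$.

The MECs are the cycle and the individual outcomes. Each $d\in\mathcal D$ gives mass $1/2$ to the cycle and mass $1/(2Q)$ to the outcomes of each block. Any conditional laws on the cycle states and on each block's labels are possible.

**The objective.** For an occupancy $d$, let $\nu_u$ be the mass of outcome $u$ and let $\beta$ be the mass of the cycle. If $u$ is the $l$-th outcome of row $j$ in group $k$, put

$$(\Gamma d)_u=\sum_{\omega,s}d(k,\omega,s)\,s_j\,g_l(\omega).$$

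Define the norm $\|v\|_\star=\sum_{k=1}^K\max_{u\text{ in group }k}|v_u|$, and let $\lambda=1/(2K\tau)$. Set

$$3f_P(d)=\big\|(\nu-\Gamma d)_+\big\|_\star+\min_{q\in P}\big\|\Gamma d-\beta\lambda q\big\|_\star.\tag{4}$$

The first term is a sum of maxima of linear functions. The second is convex, because it minimizes a jointly convex function of $(d,q')$ subject to the convex constraint $q'\in\beta P$.

The maps $d\mapsto\nu-\Gamma d$ and $d\mapsto\Gamma d$ have norm at most one from $\|\cdot\|_1$ to $\|\cdot\|_\star$. Also $\|\lambda q\|_\star\le1/2$. Hence $f_P$ is 1-Lipschitz. If $P$ is given by linear inequalities, then $f_P$ is explicit.

**The baseline.** By Theorem 3.1 it suffices to analyze $F_K$. Let $x$ be the conditional law on the cycle. In the random argument of $f_P$, $\beta$ is the fraction of trials on the cycle, the cycle part is $\beta x$, and $K\nu_u$ counts the trials with outcome $u$.

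Say that a group is *hit* if some trial starts in one of its blocks. The following quantities depend on neither the group nor the policy:

$$\alpha=\mathbb P(\text{hit})=1-\Big(1-\frac1{2K}\Big)^K,\qquad\rho=\mathbb E[\beta\,\mathbf 1_{\text{hit}}]=\frac12\Big(1-\Big(1-\frac1{2K}\Big)^{K-1}\Big).$$

Since $K\ge2$, we have $\rho\ge(1-e^{-1/4})/2\ge1/10$. This is where a second trial is needed, as $\rho=0$ for $K=1$. Put $\theta=\alpha-\rho/(2\tau)$.

**Part (a).** Let $\xi\in P$ be a labeling, and play its labels. The restriction of $\xi/(2\tau)$ to row $j$ of group $k$ has Euclidean norm $1/2$. It thus lies in $\mathcal Y$, and equals $\mathbb E[\sigma_{kj}(\omega)g(\omega)]$ for some $\sigma_{kj}$.

Define $x$ by drawing $k$ and $\omega$ uniformly, and then drawing each $s_j$ with mean $\sigma_{kj}(\omega)$. Then $\Gamma x=\lambda\xi$, so the second term of (4) vanishes.

In the first term, a group that is not hit contributes zero. A hit group contributes $w/K-\beta\lambda$, where $w$ is the largest number of trials sharing one of its blocks. The sum of $w-1$ over hit groups is at most the number of pairs of trials sharing a block. That number has mean $\binom K2/(4Q)$. Hence

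$$3f_K^*\le\alpha-K\rho\lambda+\frac{K-1}{8Q}\le\theta+\frac1{8b\tau^2}.$$

**Part (b).** Fix any point of $\mathcal D$, and let $q\in P$ minimize $\|\Gamma x-\lambda q\|_\star$. This $q$ attains the minimum in (4) for every $\beta$, so it does not depend on the sample. The triangle inequality gives

$$3f_P\ge\|(\nu-\beta\lambda q)_+\|_\star\ge\sum_{k\text{ hit}}\Big(\frac1K-\beta\lambda\,q(u_k)\Big),$$

where $u_k$ is the outcome of the first trial that hits group $k$.

Condition on which trials go to the cycle and which go to each group. This fixes $\beta$, and the block of $u_k$ remains uniform in group $k$. The conditional mean of $q(u_k)$ is thus at most the average of $\max_aq(i,a)$ over the blocks of that group. Summing over groups,

$$3F_K\ge\alpha-K\rho\lambda\,\mathrm{val}(q)\ge\theta+\frac{\rho\delta}{2\tau}\ge\theta+\frac{\delta}{20\tau}.\qquad∎$$

**Parameters.** Fix a constant $\delta\in(0,1)$, and suppose $(K/n)^c\le\varepsilon\le c$. Choose

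$$b=\Big\lfloor\frac{\log_2(n/K)}{26}\Big\rfloor,\qquad\tau=\Big\lfloor\frac{\delta}{250\,\varepsilon}\Big\rfloor.\tag{5}$$

The hypothesis implies $n/K\ge c^{-1/c}$. If $c\le1/16$ is small enough in terms of $\delta$, then $b\ge2$, $\tau\ge5/\delta$ and

$$K\tau^82^{13b}\le K(n/K)^{8c+1/2}\le n.$$

The gap $\delta/(120\tau)$ exceeds $2\varepsilon$. Finally, $m=\Theta(K\log^2(n/K)/\varepsilon^2)$, with constants depending only on $\delta$.

### B.4 Proof of Theorem 4.3

Use (5) with $\delta=1/4$. Let $P_0=\{q\in\mathcal P:\mathrm{val}(q)\le3/4\}$, which is a nonempty polytope. For a uniformly random labeling $\xi$, let $P_\xi=\mathrm{conv}(P_0\cup\{\xi\})$. By Lemma B.2, an $\varepsilon$-estimate of $f_K^*$ distinguishes $f_{P_0}$ from $f_{P_\xi}$.

**A fixed direction rarely detects $\xi$.** Fix a vector $z$, and let $E$ be the event $\langle z,\xi\rangle>\max_{q\in P_0}\langle z,q\rangle$. We claim that $\mathbb P(E)\le2e^{-m/5}$.

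Assume $\mathbb P(E)>0$. Then $\bar q=\mathbb E[\xi\mid E]$ lies outside $P_0$, so $\mathrm{val}(\bar q)>3/4$. Let $\xi^\circ$ give each block its most likely label under $\bar q$. Given $E$, the fraction of blocks on which $\xi$ agrees with $\xi^\circ$ has mean above $3/4$. It is therefore at least $1/2$ with conditional probability at least $1/2$.

Unconditionally, such agreement has probability at most $2^Q3^{-bQ/2}\le e^{-m/5}$, using $b\ge2$. This proves the claim.

**A fixed query rarely detects $\xi$.** Fix $d$. By minimax duality, the second term of (4) equals

$$\max_z\Big\{\langle z,\Gamma d\rangle-\beta\lambda\max_{q\in P}\langle z,q\rangle\Big\},$$

where $z$ ranges over the unit ball of the norm dual to $\|\cdot\|_\star$. Take a maximizer $z$ for $P_0$. Outside the corresponding event $E$, this $z$ gives the same value for $P_\xi$, so $f_{P_\xi}(d)\ge f_{P_0}(d)$. The reverse inequality always holds, because $P_\xi\supseteq P_0$. Hence

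$$\mathbb P\big(f_{P_\xi}(d)\ne f_{P_0}(d)\big)\le2e^{-m/5}.$$

**Counting queries.** Let an algorithm make at most $N$ evaluations, which we may take to be exact. Fix its coins and run it on $f_{P_0}$. With probability at least $1-2Ne^{-m/5}$ over $\xi$, all its queries have the same answers under $f_{P_\xi}$, and so its output is the same. Success probability $2/3$ on every instance then forces $2Ne^{-m/5}\ge1/3$. Thus $N\ge e^{m/5}/6$, which gives the theorem after decreasing $c$. ∎

### B.5 Proof of Theorem 4.4

**The reduction.** Take a formula from (F4) with $m_0\le m=Kb^2\tau^2$ clauses. Repeat its clause list cyclically to obtain exactly $m$ clauses. In the negative case, every assignment still violates at least $\delta_0m/2$ of them.

Assign $b$ clauses to each block, so that a label selects one literal position in each of its clauses. Define $P\subseteq\mathcal P$ by the following constraints: any two positions holding complementary literals have selection probabilities summing to at most one. The uniform point lies in $P$.

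If the formula is satisfiable, selecting true literals gives a vertex of $\mathcal P$ in $P$.

In the negative case, take any $q\in P$ and consider the blocks in which some label has probability above $1/2$. Those labels select no complementary pair, so a single assignment satisfies all clauses in these blocks. At least a $\delta_0/2$ fraction of the blocks therefore have $\max_aq(i,a)\le1/2$. Hence $\mathrm{val}(q)\le1-\delta_0/4$.

Lemma B.2 now applies with $\delta=\delta_0/4$. The GUMDP and $\theta$ are computable in time polynomial in $K\tau2^b$.

**Part (i).** For hardness, take $b=1$ and $\tau=\lceil\max\{\sqrt{m_0},5/\delta\}\rceil$.

For membership, let $d,d'\in\mathcal D$ and couple the MECs of each trial maximally. This gives

$$|F_K(d)-F_K(d')|\le\|d-d'\|_1+\sum_C\min\{d(C),d'(C)\}\,\|d^C-d'^C\|_1\le3\|d-d'\|_1.$$

Write a minimizer as a convex combination of at most $n$ vertices of $\mathcal D$, and round the weights. The result is an $\varepsilon/4$-minimizer of polynomial bit length, which serves as the certificate. Its membership in $\mathcal D$ is checked by linear programming, and its value is a sum of at most $L^K$ terms.

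**Part (ii).** Let $m(n)$ be the value of $m$ under (5). The assumptions on $K$ and $\varepsilon$ give $m(n+1)=O(m(n))$. Treating $K\le\sqrt n$ and $K>\sqrt n$ separately gives $m(n)=\Omega(\log^2n)$.

For a formula with a large number $m_0$ of clauses, take the least admissible $n$ with $m(n)\ge m_0$. Then $m(n)=O(m_0)$ and $n=2^{O(\sqrt{m_0})}$. An algorithm with the stated running time would solve the problem in (F4) in time $2^{O(cm_0)+o(m_0)}$, where the implied constant does not depend on $c$. For small $c$, this contradicts Gap-ETH. ∎
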